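\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ht}{\mathtt{H}}
\newcommand{\Lt}{\mathtt{L}}
\newcommand{\bh}{\hat\beta_{\mathtt{H}}}
\newcommand{\bl}{\hat\beta_{\mathtt{L}}}
\newcommand{\qhl}{q_{\mathtt{HL}}}
\newcommand{\qlh}{q_{\mathtt{LH}}}
\newcommand{\cp}{\mathtt{C}_{\mathtt{P}}}
\newcommand{\cmin}{\mathtt{C}_{\min}}
\newcommand{\cmax}{\mathtt{C}_{\max}}
\newcommand{\zne}{z^{\mathtt{NE}}}
\newcommand{\E}{\mathbf{E}}

\title{Bi-Virus SIS Epidemics under Bi-directional Mutation:\\
A Short Proof of Endemic Stability and of the\\
Nash Equilibrium Characterization}
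\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the bi-virus susceptible-infected-susceptible (SIS) model of
Maitra, Hota and Srivastava, with positive mutation rates in both
directions, and give a short proof of its two main theorems. For a fixed
level of protection, the endemic equilibrium, whenever it exists, is
unique, is stable, and attracts every state in which infection is
present. One monotone scalar equation determines this equilibrium.
Stability follows from one identity: a Volterra function with explicit
weights decreases at a rate that is a sum of squares. The stability proof
has no case distinction on the parameters, and it uses no index theory,
linearization, Poincar\'e--Bendixson theory or comparison principle. When
the endemic equilibrium persists under full protection, we then obtain the
unique stationary Nash equilibrium of the protection game in closed form.
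The hypotheses of the original theorems imply ours.
\end{abstract}

\section{Introduction}

The long-run prevalence of a disease depends on competition between its
strains, on mutation from one strain to another, and on how many people
choose to protect themselves. Maitra, Hota and Srivastava \cite{MHS}
combine these effects in an SIS model with two strains; a related game for
competing viruses is studied in \cite{CPG}. Two results are called main
theorems in \cite{MHS}. Both concern bi-directional mutation, and both
assume that transmission outweighs recovery and mutation
(Assumption~\ref{ass} below). The first says that the unique endemic
equilibrium is almost globally asymptotically stable
\cite[Theorems 3.7 and 3.8]{MHS}. The second builds on the first and
determines the stationary Nash equilibrium (SNE) of the protection game
\cite[Theorem 4.3]{MHS}.

In \cite{MHS}, existence and uniqueness come from computing the index of
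the vector field along a closed curve, in two cases. Local stability comes
from the Jacobian, and global convergence from Dulac's criterion and the
theory of planar flows. A further argument shows that the ratio of the two
strains at equilibrium does not depend on protection, and hence that
protection lowers both infection levels.

The closest earlier work on the dynamics is by Griette and Matano
\cite{GM21,GM24}. For fixed protection, the model is their spatially
homogeneous mutation--competition system with the parameters renamed. They
prove convergence to the positive equilibrium whenever the origin is
linearly unstable \cite[Proposition 2.10]{GM24}. Their proof treats two
parameter regimes. In the first it uses a logarithmic Lyapunov function of
the type introduced by Volterra \cite{Volterra} and developed by Goh
\cite{Goh}. The existence of a suitable weight is deduced from a
determinant inequality, which is checked case by case from bounds on the
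equilibrium \cite[Lemma 3.8]{GM24}. In the second regime the proof
compares the dynamics with a cooperative system \cite[Lemma 3.9]{GM24}.
For any number of strains, Coville and Fabre \cite{CF} use relative
entropies when mutation is symmetric and all strains experience the same,
or nearly the same, competition.

We also use a Volterra function. Our contribution is an explicit pair of
weights for which its derivative is minus a sum of squares, namely
identity \eqref{eq:sos}. The identity holds at every endemic equilibrium.
It therefore replaces the linearization and the planar theory of
\cite{MHS}, as well as the equilibrium bounds, the determinant inequality
and the second regime of \cite{GM21,GM24}. To find the equilibrium we
solve first for the ratio of the strains. This is a standard reduction
(see, e.g., \cite{Pollett}), and here it yields existence, uniqueness and
the dependence on protection together. Our only hypothesis, besides
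positive rates, is that the endemic equilibrium exists: at the given
protection level for the first theorem, and under full protection for the
second. Convergence in this wider range already follows from
\cite{GM21,GM24}; what we add is the proof.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:ee} treats the
endemic equilibrium and Section~\ref{sec:game} treats the game.
Section~\ref{sec:conc} concludes.

\subsection{Notation and Background}

Let $\Omega:=(0,\infty)^2$. We call an equilibrium in $\Omega$
\emph{almost globally asymptotically stable} if it is Lyapunov stable and
attracts every solution that starts in $[0,\infty)^2\setminus\{(0,0)\}$.
The only result quoted in our proofs is Lyapunov's theorem. The version
below is the textbook statement written in logarithmic coordinates.

\begin{proposition}[{\cite[Theorem 4.2]{Khalil}}]\label{prop:lyap}
Let $p\in\Omega$ be an equilibrium of a $C^1$ vector field on $\Omega$.
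Let $V:\Omega\to\mathbb{R}$ be a $C^1$ function with compact sublevel sets
such that $V(p)=0$, and such that $V>0$ and $\dot V<0$ on
$\Omega\setminus\{p\}$. Then $p$ is Lyapunov stable, and every solution
that starts in $\Omega$ stays there for all $t\ge0$ and converges to $p$.
\end{proposition}

\section{SIS Model with Mutation and Protection Adoption}
\label{sec:model}

Let $x$ and $y$ be the fractions of the population infected by strains
$\Ht$ and $\Lt$, and let $S:=1-x-y$. A fraction $z\in[0,1]$ of the
susceptible individuals is protected. (In \cite{MHS}, $x,y,z$ are written
$\mathtt{I}_\Ht,\mathtt{I}_\Lt,z_{\mathtt{S}}$.) The transmission rates
are $\beta_\Ht,\beta_\Lt>0$ and the recovery rates are
$\gamma_\Ht,\gamma_\Lt>0$. Mutation is bi-directional: $\Ht$ turns into
$\Lt$ at rate $\qhl>0$, and $\Lt$ into $\Ht$ at rate $\qlh>0$. Protection
multiplies the risk of infection by $\alpha\in(0,1)$. Put
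\begin{gather*}
w=w(z):=1-(1-\alpha)z,\qquad \bh:=w\beta_\Ht,\qquad \bl:=w\beta_\Lt,\\
d_\Ht:=\gamma_\Ht+\qhl,\qquad d_\Lt:=\gamma_\Lt+\qlh .
\end{gather*}
For fixed $z$, the infected fractions obey
\begin{equation}\label{eq:dyn}
\dot x=(\bh S-d_\Ht)\,x+\qlh\,y,\qquad
\dot y=(\bl S-d_\Lt)\,y+\qhl\,x .
\end{equation}
We study \eqref{eq:dyn} on the whole quadrant $[0,\infty)^2$, which
contains every initial state considered in \cite{MHS}. Unlike \cite{MHS},
we do not order the two strains by strength.

\section{Endemic Equilibrium and its Stability under Bi-directional
Mutation}\label{sec:ee}

An equilibrium of \eqref{eq:dyn} is \emph{endemic} if it lies in $\Omega$.
For comparison, we record the hypothesis used in \cite{MHS}.

\begin{assumption}[{\cite[Assumption 3.5]{MHS}}]\label{ass}
At the given $z$, we have $\max(d_\Ht,d_\Lt)\le\min(\bh,\bl)$.
\end{assumption}

\subsection{Existence and Uniqueness}

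Define $r>0$ and $\sigma$ by
\begin{equation}\label{eq:ratio}
\frac{d_\Ht-\qlh\,r}{\beta_\Ht}=\frac{d_\Lt-\qhl/r}{\beta_\Lt}=:\sigma .
\end{equation}
There is exactly one such $r$, because the first fraction minus the second
decreases continuously and strictly from $+\infty$ to $-\infty$ on
$(0,\infty)$. Neither $r$ nor $\sigma$ depends on $z$. Moreover
$\sigma>0$, since \eqref{eq:ratio} gives
$\sigma(\beta_\Ht+r\beta_\Lt)=\gamma_\Ht+r\gamma_\Lt$.

\begin{lemma}\label{lem:ee}
Let $\qhl,\qlh>0$ and $z\in[0,1]$. An endemic equilibrium exists if and
only if $w(z)>\sigma$, and Assumption~\ref{ass} implies this inequality.
The endemic equilibrium is then unique, and equals
\begin{equation}\label{eq:ee}
\E(z)=(x^\star,y^\star)
=\Big(1-\frac{\sigma}{w(z)}\Big)\Big(\frac1{1+r},\frac r{1+r}\Big).
\end{equation}
In particular, $x^\star+y^\star<1$, and both coordinates strictly decrease
in $z$ as long as $w(z)>\sigma$.
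\end{lemma}

\begin{proof}
On $\Omega$, the dynamics can be written as
\begin{equation}\label{eq:percap}
\frac{\dot x}{x}=\bh S-d_\Ht+\qlh\frac yx,\qquad
\frac{\dot y}{y}=\bl S-d_\Lt+\qhl\frac xy .
\end{equation}
By \eqref{eq:ratio}, both right-hand sides vanish exactly when $y/x=r$ and
$wS=\sigma$. The only possible solution is \eqref{eq:ee}, and it lies in
$\Omega$ exactly when $w>\sigma$. Under Assumption~\ref{ass}, we have
$\sigma<d_\Ht/\beta_\Ht\le w$. The last claim holds because $\sigma>0$ and
$w$ strictly decreases in $z$.
\end{proof}

\subsection{Global Stability}

We can now prove the first main theorem. Together with Lemma~\ref{lem:ee},
it contains Theorems 3.7 and 3.8 of \cite{MHS}.

\begin{theorem}\label{thm:gas}
Let $\qhl,\qlh>0$, and fix $z\in[0,1]$ with $w(z)>\sigma$; this holds in
particular under Assumption~\ref{ass}. Then the unique endemic equilibrium
$\E(z)$ is almost globally asymptotically stable.
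\end{theorem}

\begin{proof}
Put
\[
X:=x-x^\star,\qquad Y:=y-y^\star,\qquad
a:=\frac{\qlh}{x^\star},\qquad b:=\frac{\qhl}{y^\star},
\]
and define on $\Omega$
\begin{equation}\label{eq:V}
V:=(\bl+b)\Big(X-x^\star\ln\frac{x}{x^\star}\Big)
  +(\bh+a)\Big(Y-y^\star\ln\frac{y}{y^\star}\Big).
\end{equation}
For $c>0$, the function $u\mapsto u-c-c\ln(u/c)$ vanishes at $u=c$, is
positive elsewhere, and tends to infinity as $u\to0$ and as $u\to\infty$.
So $V$ vanishes at $\E(z)$, is positive elsewhere, and has compact
sublevel sets.

Subtract from the right-hand sides of \eqref{eq:percap} their values at
$\E(z)$, which are zero. Using $x^\star y-xy^\star=xY-yX$, we obtain
\[
\frac{\dot x}{x}=-\bh(X+Y)-a\Big(\frac yxX-Y\Big),\qquad
\frac{\dot y}{y}=-\bl(X+Y)-b\Big(\frac xyY-X\Big).
\]
Since $\dot V=(\bl+b)X\dot x/x+(\bh+a)Y\dot y/y$, it follows that
\begin{equation}\label{eq:expand}
\begin{aligned}
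-\dot V={}&(\bl+b)\Big[\bh(X^2+XY)+a\Big(\frac yxX^2-XY\Big)\Big]\\
&+(\bh+a)\Big[\bl(Y^2+XY)+b\Big(\frac xyY^2-XY\Big)\Big].
\end{aligned}
\end{equation}
Collecting the coefficients of $\bh\bl$, $ab$, $\bh b$ and $\bl a$ gives
\begin{equation}\label{eq:sos}
\boxed{\begin{aligned}
-\dot V={}&\bh\bl\,(X+Y)^2+ab\,\frac{(yX-xY)^2}{xy}\\
&+\bh b\Big(X^2+\frac xyY^2\Big)+\bl a\Big(\frac yxX^2+Y^2\Big).
\end{aligned}}
\end{equation}
The right-hand side is positive unless $X=Y=0$. By
Proposition~\ref{prop:lyap}, $\E(z)$ is stable and attracts all of
$\Omega$.

Finally, $\dot x=\qlh y>0$ when $x=0<y$, and $\dot y=\qhl x>0$ when
$y=0<x$. A solution that starts at a nonzero boundary point therefore
enters $\Omega$ immediately, and it too converges to $\E(z)$.
\end{proof}

\begin{remark}
The weights can be read off from \eqref{eq:expand}. Each bracket has an
infection part, with cross term $+XY$, and a mutation part, with cross
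term $-XY$. We weight each bracket by the sum of the two coefficients in
the other. This pairs every part of the first bracket with every part of
the second, with equal coefficients. Two parts of the same kind complete a
square, and for two parts of different kinds the cross terms cancel.
\end{remark}

\begin{remark}
If exactly one mutation rate is zero, there may be no equilibrium in
$\Omega$; see \cite[Proposition 5.3]{MHS}. If there is one, the derivation
of \eqref{eq:sos} is unchanged, and one of its last two terms is still
positive unless $X=Y=0$. Hence, under uni-directional mutation, any
equilibrium in $\Omega$ is also stable and attracts all of $\Omega$.
\end{remark}

\section{Game-Theoretic Protection Adoption}\label{sec:game}

In the game of \cite{MHS}, protection costs $\cp>0$, and infection by
$\Ht$ or $\Lt$ causes a loss $\rho_\Ht>0$ or $\rho_\Lt>0$. At the state
$(x,y)$, the reward of a protected susceptible individual minus that of an
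unprotected one is
\[
\Delta R(x,y):=-\cp+(1-\alpha)(\rho_\Ht\beta_\Ht\,x+\rho_\Lt\beta_\Lt\,y).
\]

\begin{definition}\label{def:sne}
A triple $(x,y,z)$ with $x,y\ge0$ and $z\in[0,1]$ is a \emph{stationary
Nash equilibrium} if $(x,y)$ is a stable equilibrium of \eqref{eq:dyn} at
$z$, and
\begin{equation}\label{eq:nash}
\Delta R(x,y)>0\ \Rightarrow\ z=1,\qquad
\Delta R(x,y)<0\ \Rightarrow\ z=0 .
\end{equation}
\end{definition}

This is equivalent to \cite[Definition 4.1]{MHS}, whose other three
implications follow from \eqref{eq:nash} by contraposition.

Suppose that $\alpha>\sigma$. Since $w(z)\ge w(1)=\alpha$, the equilibrium
$\E(z)$ exists for every $z\in[0,1]$, and \eqref{eq:ee} gives
\begin{equation}\label{eq:gain}
\Delta R(\E(z))=K\Big(1-\frac{\sigma}{w(z)}\Big)-\cp,\qquad
K:=(1-\alpha)\frac{\rho_\Ht\beta_\Ht+r\rho_\Lt\beta_\Lt}{1+r}>0 .
\end{equation}
The cost thresholds of \cite{MHS} are the values of $\Delta R(\E(z))+\cp$
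at $z=1$ and $z=0$, that is,
\[
\cmin=K(1-\sigma/\alpha),\qquad \cmax=K(1-\sigma).
\]
The second main theorem, which contains Theorem 4.3 of \cite{MHS}, reads
as follows.

\begin{theorem}\label{thm:sne}
Let $\qhl,\qlh>0$ and $\alpha>\sigma$; the latter holds in particular if
Assumption~\ref{ass} holds at $z=1$. Then the game has exactly one SNE. It
has the form $(\E(\zne),\zne)$, where:
\begin{enumerate}[(a)]
\item $\zne=1$ if $\cp<\cmin$;
\item $\zne=0$ if $\cp>\cmax$;
\item if $\cmin\le\cp\le\cmax$, then $\zne$ is the unique zero of
$\Delta R(\E(z))$ in $[0,1]$, namely
\[
\zne=\frac1{1-\alpha}\Big(1-\frac{\sigma K}{K-\cp}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:gas}, for each $z$ every nonzero solution in the
quadrant converges to $\E(z)$. So the origin is unstable, and $\E(z)$ is
the only stable equilibrium. It remains to impose \eqref{eq:nash} on
$g(z):=\Delta R(\E(z))$. By \eqref{eq:gain}, $g$ is continuous and
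strictly decreasing, with $g(0)=\cmax-\cp$ and $g(1)=\cmin-\cp$.

In case (a), $g>0$ on $[0,1]$, so \eqref{eq:nash} holds exactly for $z=1$.
In case (b), $g<0$ on $[0,1]$, so it holds exactly for $z=0$. In case (c),
$g$ has a unique zero $z_0\in[0,1]$, which satisfies \eqref{eq:nash}. No
other $z$ does: if $z<z_0$, then $g(z)>0$ and $z\ne1$, while if $z>z_0$,
then $g(z)<0$ and $z\ne0$. Since $\cp\le\cmax<K$, solving $g(z_0)=0$ in
\eqref{eq:gain} gives the stated formula.
\end{proof}

\section{Conclusion}\label{sec:conc}

Under bi-directional mutation, we derived both main theorems of
\cite{MHS} from two formulas. Equation \eqref{eq:ratio} locates the
endemic equilibrium and shows how it varies with protection. Identity
\eqref{eq:sos} shows that this equilibrium, whenever it exists, attracts
every nonzero state.

The pairing behind \eqref{eq:sos} uses the fact that there are two
strains. General mutation--competition systems with three components can
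oscillate \cite{Girardin}, so an extension to more strains would have to
use further structure. We have also kept $z$ constant in time, as the
theorems of \cite{MHS} do, and have not addressed the convergence of
learning dynamics to the SNE.

\end{document}
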